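\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Core}{\mathcal C}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Ucal}{\mathcal U}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dir}{dir}
\title{Packing Dijoins in Highly Connected Digraphs\\ and the Nucleolus of Dijoin Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
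\maketitle

\begin{abstract}
Woodall conjectured that the maximum number of disjoint dijoins in a digraph equals the minimum size of a directed cut. We prove this for every digraph $(V,A)$, with parallel arcs allowed, whose underlying graph is $|V|^{16}$-edge-connected. The weighted conjecture of Edmonds and Giles, which is false in general, holds whenever every cut of the underlying graph has weight at least $|V|^{16}$. Both results follow from an integer decomposition theorem for submodular flows whose arcs of polynomially large slack form a connected spanning subgraph. We also study the cooperative game of packing dijoins. If its core is nonempty and the arcs of the players form a connected spanning subgraph, we compute the nucleolus in polynomial time without finding a packing.
\end{abstract}

\section{Introduction}

Let $D=(V,A)$ be a digraph, possibly with parallel arcs. If no arc enters a nonempty proper subset $U$ of $V$, the arcs leaving $U$ form a \emph{dicut}. A \emph{dijoin} is a transversal of the dicuts, or equivalently a set of arcs whose contraction makes $D$ strongly connected. Woodall~\cite{Woodall} conjectured that $D$ has $\tau$ pairwise disjoint dijoins, where $\tau$ is the minimum size of a dicut. Edmonds and Giles~\cite{EG} proposed the corresponding equality for nonnegative integer arc weights, and Schrijver~\cite{Sch80} refuted it using arcs of weight zero. In the \emph{dijoin game}, the players own arcs and a coalition earns one unit for each dijoin that it can pack. The core of this game is nonempty exactly when the packing equality holds.

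As an illustration, take a network of one-way channels in which a client needs every station to be able to reach every other. The owner of a channel can lease its reverse direction to one client. The channels leased to a client must then form a dijoin, and the value of a coalition is the number of clients it can serve.

The weighted equality is known when every source reaches every sink~\cite{FY,Sch82}. Further cases are given in~\cite{ACZlatin}. M\'esz\'aros~\cite{Meszaros} proved Woodall's conjecture for prime powers $\tau$ under a connectivity assumption that grows with $\tau$. Nowhere-zero flows give $\lfloor\tau/6\rfloor$ disjoint dijoins in general, and a number approaching $\tau/2$ at high edge connectivity~\cite{CLR}. For $\tau=2$, the weighted equality holds if the arcs of positive weight form a connected spanning subgraph. This was conjectured by Chudnovsky et al.~\cite{CEKSS} and proved by Abdi, Dalirrooyfard and Neuwohner~\cite{ADN}. Connectedness also governs the integrality of two simultaneous submodular flow systems~\cite{ACZambelli}.

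Optimal fractional packings can be chosen dyadic for all weights~\cite{GH}. For unit weights, Abdi, Cornu\'ejols, Liu and Silina~\cite{ACLS} obtained $p$-adic optimal packings for every prime $p$, and proved the relaxation of Woodall's conjecture that allows negative integer multiplicities. Liu and Silina~\cite{LS} treat the underlying lattice algorithmically. The relaxation implies that all sufficiently large uniform multiples of a fixed digraph have optimal integer packings. By itself it gives neither a polynomial threshold nor a statement about other weights.

Cores of packing games were studied by Deng, Ibaraki and Nagamochi~\cite{DIN}. Our starting point is the work of Liu, Xiao and Fang~\cite{LXF} on the game of packing $S$-$T$ connectors. From the packing theorem of Keijsper and Schrijver~\cite{KS}, they deduce that each integer vector in a tangent cone acts on the core as a sum of coalition excesses. This lets them compute the nucleolus from partial orders on blocks. For dijoins the packing theorem is missing, so we argue in the opposite direction. We prove the statement about tangent cones directly and derive a packing theorem from it.

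Our main result is that the weighted packing equality holds if the arcs of weight at least $(m+1)^7$ form a connected spanning subgraph, where $m$ is the number of arcs of positive weight after parallel arcs are merged. The other weights are arbitrary and may be zero. It follows that edge connectivity $|V|^{16}$ suffices for Woodall's conjecture, whatever the value of $\tau$. It also follows that every weakly connected digraph with a dicut has a $1/q$-integral optimal packing for every integer $q\ge(m+1)^7$. The connectivity assumption forces many parallel arcs, so Woodall's conjecture itself is not settled here. We have not optimized the exponents. The result on tangent cones needs only connectedness, and it yields a polynomial time algorithm for the nucleolus whenever the core is nonempty and the owned arcs form a connected spanning subgraph.

\section{Preliminaries}

For a vector $x$ and a set $U$ of its indices, put $x(U)=\sum_{i\in U}x_i$. The incidence vector of $U$ is $\chi^U$, and $\chi^i=\chi^{\{i\}}$. For a nonempty polytope $P$, let $\dir P$ be the linear space parallel to its affine hull $\aff P$. Facets are nonempty. Digraphs have no loops, and a digraph is called connected if its underlying graph is connected.

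\subsection{Cooperative games}

Let $(N,v)$ be a game with player set $N$ and coalition values $v(C)$. The excess of a coalition $C$ under $x\in\R^N$ is $e(C,x)=x(C)-v(C)$. The core $\Core$ consists of the vectors with $x(N)=v(N)$ under which no excess is negative. If $\Core\ne\varnothing$, the \emph{nucleolus}~\cite{Schmeidler} is the unique point of $\Core$ whose excesses, sorted upward, are lexicographically largest.

In that case it can be found by the following scheme~\cite{MPS}. Put $X_1=\Core$. While $X_{r-1}$ has more than one point, let $X_r$ be the set of optimal $x$ in
\begin{equation}\label{eq:mps}
 \max\{\varepsilon: x\in X_{r-1},\ e(C,x)\ge\varepsilon
 \text{ for every $C$ whose excess varies on }X_{r-1}\}.
\end{equation}
The last set consists of the nucleolus.

\subsection{The dijoin game}

Let $D=(V,A)$ be a digraph that is not strongly connected. Write $\delta^+(U)$ and $\delta^-(U)$ for the arcs leaving and entering $U$, and put
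\[
 \Ucal=\{U:\varnothing\ne U\subsetneq V,\ \delta^-(U)=\varnothing\}.
\]
For $w\in\Z^A_+$, let $\tau(w)=\min_{U\in\Ucal}w(\delta^+(U))$. A \emph{$w$-packing} is a list of dijoins in which each arc $a$ occurs at most $w_a$ times. Its length is at most $\tau(w)$.

The dijoin game has a set $N\subseteq A$ of players. The value $v(C)$ is the maximum length of a $\chi^C$-packing. The arcs outside $N$ help to determine $\Ucal$ but cannot be used in a dijoin. In the game we write $\tau=\tau(\chi^N)$ and
\[
 \Mcal=\{U\in\Ucal:|\delta^+(U)\cap N|=\tau\}.
\]

\subsection{Base polytopes and blocks}\label{subsec:base}

Let $E$ be a set of $n$ elements. A \emph{base polytope} is a set
\[
 B=\{b\in\R^E: b(E)=f(E),\ b(U)\le f(U)\text{ for every }U\subseteq E\},
\]
where $f:2^E\to\Z$ is submodular and $f(\varnothing)=0$. A polytope $P$ has the \emph{integer decomposition property} if, for every positive integer $k$, each integer vector in $kP$ is a sum of $k$ integer points of $P$.

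A family is \emph{laminar} if any two members are disjoint or nested. Two sets $U,W\subseteq E$ \emph{cross} if $U\cap W\ne\varnothing$ and $U\cup W\ne E$. A \emph{crossing family} contains the intersection and union of any two crossing members. A function on it is \emph{crossing submodular} if it satisfies the submodular inequality on such pairs. We use the following standard facts~\cite{Frank,Fujishige,Sch03}.
\begin{enumerate}
 \item[(B1)] Base polytopes are integral and have the integer decomposition property. Their nonempty faces and their nonempty intersections with integer boxes are base polytopes. So are their images under the map that replaces two coordinates by their sum. The sets $U$ with $b(U)=f(U)$ at a given $b\in B$ are closed under union and intersection.
 \item[(B2)] Let $g$ be an integer crossing submodular function on a crossing family. The solutions of $b(E)=0$ and $b(U)\le g(U)$ in a bounded integer box form a base polytope, if there are any.
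 \item[(B3)] Imposing integer lower and upper bounds on $b(S)$, for all $S$ in a laminar family, cuts an integral polytope out of a base polytope.
 \item[(B4)] The incidence matrix of the union of two laminar families is totally unimodular. A polytope given by a totally unimodular system with integer right sides has the integer decomposition property~\cite{BT}.
\end{enumerate}

Let $\Tcal\subseteq2^E$ contain $\varnothing$ and $E$ and be closed under union and intersection. Its \emph{blocks} are the maximal sets of elements that no member of $\Tcal$ separates. Order the blocks by $Q\preceq R$ if each member that includes $Q$ includes $R$. The members of $\Tcal$ are then the unions of blocks forming upper sets. Let $\beta(z)=(z(Q))_Q$ be the vector of block sums of $z\in\R^E$. The \emph{cover vector} of a cover $Q\prec R$ has entry $1$ at $Q$, entry $-1$ at $R$, and zero at the other blocks.

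\begin{lemma}\label{lem:covers}
Suppose that $z(E)=0$, that $z(U)\le0$ for all $U\in\Tcal$, and that $\beta(z)$ is integral. Then $\beta(z)$ is a sum of at most $n\|z\|_1/2$ cover vectors.
\end{lemma}
\begin{proof}
Draw an arc from $Q$ to $R$ for each cover $Q\prec R$, and give $Q$ the supply $z(Q)$. A set of blocks with no leaving arc is an upper set, so its total supply is nonpositive. The transshipment theorem~\cite[Chapter~11]{Sch03} gives a nonnegative integer flow with these supplies. The digraph is acyclic. Hence the flow is a sum of $\|\beta(z)\|_1/2\le\|z\|_1/2$ paths, each with fewer than $n$ arcs.
\end{proof}

\section{Free faces and their blocks}\label{sec:faces}

A \emph{laminar system} consists of a base polytope $B\subseteq\R^E$, a laminar family $\Lcal$ of nonempty subsets of $E$, and integers $l_S,u_S$ for $S\in\Lcal$. Its polytope is
\[
 P=\{b\in B: l_S\le b(S)\le u_S\text{ for every }S\in\Lcal\},
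\]
which is integral by (B3). We call the inequalities indexed by $\Lcal$ the \emph{bounds}. A nonempty face $F$ of $P$ is \emph{free} if no bound holds with equality on all of $F$.

Let $\Tcal(F)$ be the family of sets $U$ with $b(U)=f(U)$ throughout $F$. The blocks of $F$ and their order are those of $\Tcal(F)$. The affine hull of a face is determined by the constraints that are tight on it. For a free face, therefore,
\begin{equation}\label{eq:dir}
 \dir F=\{z\in\R^E:z(Q)=0\text{ for every block $Q$ of }F\}.
\end{equation}
We note three consequences for a free face $F$. First, $F$ is itself the polytope of a laminar system with the same bounds, obtained by replacing $B$ with a face of $B$. Second, the blocks of a free facet of $F$ arise by splitting exactly one block of $F$ into two. Third, every other facet of $F$ is defined by a bound.

The next two lemmas have counterparts in~\cite{ACLS}, where the proof also passes to facets until the integer decomposition property appears, and where a Jump-Free Lemma supplies unit steps. There the feasible degree vectors form a base polytope, and the steps come from the exchange axiom. The integer points of $P$ need not satisfy that axiom.

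\subsection{Faces with the integer decomposition property}

\begin{lemma}\label{lem:idp-face}
Let $Q$ be a block of a free face $F$, and let $\varnothing\ne X\subsetneq Q$. There are a free face $G\subseteq F$ with the integer decomposition property and elements $p\in X$ and $q\in Q\setminus X$ such that $\chi^p-\chi^q\in\dir G$.
\end{lemma}
\begin{proof}
Among the free faces contained in $F$ that have a block meeting both $X$ and $Q\setminus X$, choose a minimal one $G$. Let $R$ be such a block. Then $R\subseteq Q$, and \eqref{eq:dir} provides $p$ and $q$.

Let $G_1$ be a free facet of $G$. By minimality, its blocks arise by splitting $R$ into $R\cap X$ and $R\setminus X$. Thus $b(R\cap X)$ is constant on $G_1$ but not on $G$, and $G_1$ is defined by an integer lower or upper limit on $b(R\cap X)$. It follows that $G$ is described by its block equations, the bounds, and limits on $b(R\cap X)$. The blocks of $G$ together with $R\cap X$ form a laminar family. Now apply (B4).
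\end{proof}

\subsection{Unit steps from a facet}

\begin{lemma}\label{lem:unit-step}
Let $G$ be a free face and let $X\subseteq E$. Suppose that $b(X)$ has minimum $c$ over $G$ and that the minimizers form a facet $G_0$ of $G$. Then $G$ contains an integer point with $b(X)=c+1$.
\end{lemma}
\begin{proof}
We use induction on $|E|+|\Lcal|+\dim G$, over all laminar systems. Replacing $B$ by a face, assume that $G=P$. If $\Lcal$ contains a singleton, delete it from $\Lcal$ and intersect $B$ with its bounds. By (B1) this gives a smaller system with the same polytope, which is still free. So assume that $\Lcal$ contains no singleton.

Suppose that $G_0$ is not free. Then it is defined by a bound, say $b(S)\ge l_S$. An upper bound is treated symmetrically. On $\aff P$ we have $b(X)-c=\lambda(b(S)-l_S)$ for some $\lambda>0$. Each of $X$ and $S$ splits a block of $P$. By \eqref{eq:dir}, each of $z(X)$ and $z(S)$ takes the value $1$ at some integer vector $z\in\dir P$. Hence $\lambda$ and $1/\lambda$ are integers, and $\lambda=1$. The polytope $P\cap\{b(S)\ge l_S+1\}$ is integral by (B3), and contains every vertex of $P$ outside $G_0$. By convexity, the minimum of $b(S)$ over it is $l_S+1$. A minimizing vertex is the required point.

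We may thus assume that $G_0$ is free. If a free facet $G_1$ of $P$ meets $G_0$ in a facet of $G_1$, the induction hypothesis for $G_1$ and $X$ gives the point. Assume there is no such $G_1$. Every facet of $G_0$ is the intersection of $G_0$ with another facet of $P$, which must now be defined by a bound. Therefore
\begin{equation}\label{eq:only-bounds}
 G_0=\{b\in\aff P: b(X)=c\text{ and $b$ satisfies all bounds}\}.
\end{equation}

The set $X$ is a union of blocks of $G_0$, so it splits exactly one block $Q$ of $P$. Choose distinct elements $p,q$ of a minimal member of $\Lcal$, or of $E$ if $\Lcal=\varnothing$. Put $d=\chi^p-\chi^q$. Then $d(S)=0$ for all $S\in\Lcal$.

Suppose first that $p,q\in Q$ and $X$ separates them, say $p\in X$. Then $d\in\dir P$ and $d(X)=1$. Take a vertex $b$ of $P$ outside $G_0$, and put $t=b(X)-c\ge1$. By \eqref{eq:only-bounds}, $b-td\in G_0$. The integer point $b-(t-1)d$ lies on the segment from $b$ to $b-td$ and has value $c+1$ on $X$.

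In the remaining case we can arrange that $d(X)=0$. Indeed, if $X$ separates $p$ and $q$, they lie in different blocks of $P$, and one of these blocks is not $Q$. Add this block to $X$ or remove it from $X$. This changes $b(X)$ by a constant on $P$, and we change $c$ accordingly.

Let $\varphi$ replace the coordinates $p,q$ by their sum. The set $X$ and the members of $\Lcal$ pass to the smaller ground set, and $\varphi(P)$ is cut out of the base polytope $\varphi(B)$ by the same bounds. It is free, and $\varphi(G_0)$ is its set of minimizers. The kernel of $\varphi$ is spanned by $d$. Since $d(X)=0$, we have $d\in\dir P$ if and only if $d\in\dir G_0$. Hence $\varphi(G_0)$ is a facet of $\varphi(P)$, and induction gives an integer point $b'\in\varphi(P)$ of value $c+1$. The set $\{b\in B:\varphi(b)=b'\}$ is nonempty and is obtained from $B$ by fixing all coordinates other than $p,q$ at integers. By (B1) it contains an integer point. This point satisfies the bounds and has $b(X)=c+1$.
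\end{proof}

\begin{theorem}\label{thm:covers}
Let $F$ be a free face, let $b^0\in F$, and take block sums with respect to $F$. For every cover $Q\prec R$, there is an integer point $b\in P$ such that $\beta(b-b^0)$ is its cover vector.
\end{theorem}
\begin{proof}
Choose $p\in Q$, $q\in R$, and a point $y$ in the relative interior of $F$. For small $\varepsilon>0$, the point $y'=y+\varepsilon(\chi^p-\chi^q)$ lies in $P$. Its tight constraints are given by the members of $\Tcal(F)$ that include both or neither of $Q$ and $R$. The smallest face $G$ containing $y'$ is therefore free and contains $F$.

Since $Q\prec R$ is a cover, some linear extension of the order lists $R$ immediately after $Q$. All its final segments, except the one starting at $R$, belong to $\Tcal(G)$. Hence the blocks of $G$ are those of $F$ with $Q$ and $R$ merged, and $F$ is a facet of $G$. The function $b(Q)$ is constant on $F$ and larger at $y'$, so $F$ is its set of minimizers over $G$. Lemma~\ref{lem:unit-step} gives an integer point $b\in G$ with $b(Q)=b^0(Q)+1$. The block equations of $G$ determine the remaining sums.
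\end{proof}

\section{The packing theorem and the core}\label{sec:packing}

\subsection{Integer decomposition with slack bounds}

It is known that the holes of an affine semigroup are governed by its localizations at faces~\cite{Katthan}. We make this quantitative for laminar systems by reserving a few points that can absorb a rounding error, in the spirit of the absorbing method~\cite{RRS}.

\begin{theorem}\label{thm:laminar}
Let $P$ be the polytope of a laminar system on $n$ elements, let $k$ be a positive integer, and let $w\in kP$ be integral. If
\begin{equation}\label{eq:slack}
 kl_S+n^7\le w(S)\le ku_S-n^7\qquad(S\in\Lcal),
\end{equation}
then $w$ is a sum of $k$ integer points of $P$.
\end{theorem}

No slack is required in the inequalities of the base polytope.

\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. Intersect $B$ with the box $\lfloor w/k\rfloor\le b\le\lceil w/k\rceil$. This preserves the hypotheses. As $b(E)$ is constant, any two points $b,b'\in B$ now satisfy
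\begin{equation}\label{eq:width}
 \|b-b'\|_1\le n,\qquad |b(U)-b'(U)|\le n/2\quad(U\subseteq E).
\end{equation}
If $k\le2n^6$, then $w/k$ has slack at least $n/2$ in every bound. In that case $P=B$ and (B1) applies. Assume $k>2n^6$.

\paragraph{A free face.}
By Carath\'eodory's theorem, write $w=\sum_j\lambda_jb^j$ with at most $n$ vertices $b^j$ of $P$, where $\lambda_j\ge0$ and $\sum_j\lambda_j=k$. Call $b^j$ \emph{heavy} if $\lambda_j\ge n^5$ and \emph{light} otherwise. There is a heavy vertex, say $b^0$. Let $F$ be the smallest face containing all heavy vertices.

Consider an inequality of the system that is tight on $F$. By \eqref{eq:width}, its slack at each light vertex is at most $n/2$. Its slack at $w$, with the right side multiplied by $k$, is thus at most $n\cdot n^5\cdot n/2<n^7$. By \eqref{eq:slack} it is not a bound. Hence $F$ is free. From now on, blocks and block sums refer to $F$.

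To \emph{remove} a point of $P$ means to subtract it from the current vector and to lower the current multiplier by one. Remove $\lfloor\lambda_j\rfloor$ copies of each light vertex $b^j$. This leaves an integer vector $w_1\in k_1P$, with $k_1\ge n^5$.

Consider an inequality that is not tight on $F$, and let $s\ge1$ be its largest slack at a heavy vertex. Its slack at $w_1$ is at least $n^5s$. Its slack at any point of $P$ is at most $s+n/2\le ns$. Consequently,
\begin{equation}\label{eq:room}
 \begin{gathered}
 \text{every inequality that is not tight on $F$ remains valid}\\
 \text{when at most $n^4$ points of $P$ are removed from $w_1$.}
 \end{gathered}
\end{equation}

\paragraph{Correcting the block sums.}
Let $z=\sum(\lambda_j-\lfloor\lambda_j\rfloor)(b^j-b^0)$, summed over the light vertices. Then $\|z\|_1\le n^2$, $z(E)=0$, and $z(U)\le0$ for $U\in\Tcal(F)$. All heavy vertices have the block sums of $b^0$, so $\beta(z)=\beta(w_1-k_1b^0)$ is integral. By Lemma~\ref{lem:covers}, it is a sum of at most $n^3/2$ cover vectors. For each term remove the point supplied by Theorem~\ref{thm:covers}. The remaining vector $w_2$ and multiplier $k_2$ satisfy $\beta(w_2)=k_2\beta(b^0)$.

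\paragraph{The reserve.}
In each block of $F$, grow a spanning tree from one element. While the current vertex set $X$ is not the whole block, add the edge $pq$ given by Lemma~\ref{lem:idp-face}. This produces a forest with at most $n-1$ edges. Each edge $pq$ comes with a face $G\subseteq F$ that has the integer decomposition property and satisfies $d_{pq}=\chi^p-\chi^q\in\dir G$.

Let $g_{pq}$ be a sum of $h=\dim G+1\le n$ affinely independent vertices of $G$. An inequality of the system that is not tight on $G$ has slack at least one at $g_{pq}\in hG$, and adding $\pm d_{pq}$ changes this slack by at most one. Thus $g_{pq}\pm d_{pq}\in hG$. Each of the three vectors
\begin{equation}\label{eq:absorber}
 g_{pq},\qquad g_{pq}+d_{pq},\qquad g_{pq}-d_{pq}
\end{equation}
is therefore a sum of $h$ integer points of $P$.

For each edge of the forest, reserve $\lfloor n^2/2\rfloor$ copies of $g_{pq}$ by removing their summands from $w_2$. Call the result $w_3$, with multiplier $k_3$. The number of points removed from $w_1$ is at most
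\[
 n^3/2+(n-1)\cdot n\cdot n^2/2=n^4/2.
\]
So $k_3>0$. The reserved points lie in $F$, which gives $\beta(w_3)=k_3\beta(b^0)$. Together with \eqref{eq:dir} and \eqref{eq:room}, this shows that $w_3\in k_3F$.

\paragraph{Rounding.}
Write $w_3=\sum_i\mu_iy^i$ with at most $n$ vertices $y^i$ of $F$, where $\mu_i\ge0$ and $\sum_i\mu_i=k_3$. Take $\lfloor\mu_i\rfloor$ copies of each $y^i$, and complete them to $k_3$ points with copies of $b^0$. The difference between $w_3$ and the sum of these points is
\[
 z'=\sum_i(\mu_i-\lfloor\mu_i\rfloor)(y^i-b^0).
\]
This is an integer vector with zero block sums, and $|z'(U)|\le n^2/2$ for every $U$ by \eqref{eq:width}. Hence $z'=\sum_{pq}c_{pq}d_{pq}$, where $c_{pq}$ is the sum of $z'$ over the component of $p$ after $pq$ is deleted from the forest. In particular, $c_{pq}$ is an integer with $|c_{pq}|\le\lfloor n^2/2\rfloor$.

Replace $|c_{pq}|$ reserved copies of $g_{pq}$ by $g_{pq}+d_{pq}$ or $g_{pq}-d_{pq}$, according to the sign of $c_{pq}$. By \eqref{eq:absorber}, this adds $z'$ to the reserve without changing its number of points. We now have $k$ integer points of $P$ with sum $w$.
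\end{proof}

\begin{example}
The slack in \eqref{eq:slack} cannot be omitted, even for large $k$. Let $B$ be the spanning tree polytope of $K_4$, and require $b(S)=1$ for each of the three perfect matchings $S$. The integer points of $P$ are the four stars, which are linearly independent. The vector $q\one\in2qP$ has coefficient $q/2$ on each star. For odd $q$ it has no integer decomposition.
\end{example}

\subsection{Submodular flows}

Let $(V,A)$ be a digraph with $m$ arcs, and put $\partial x(U)=x(\delta^+(U))-x(\delta^-(U))$. Let $g$ be an integer crossing submodular function on a crossing family $\mathcal F\subseteq2^V$, and let $l,u\in\Z^A$. The associated \emph{submodular flow polytope}~\cite{EG} is
\[
 \Pi=\{x\in\R^A: l\le x\le u,\ \partial x(U)\le g(U)\text{ for every }U\in\mathcal F\}.
\]

\begin{theorem}\label{thm:flows}
The following statements hold for every submodular flow polytope $\Pi$.
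\begin{enumerate}
 \item Let $k$ be a positive integer and let $w\in k\Pi$ be integral. Suppose that the arcs with
 \[
  kl_a+(m+1)^7\le w_a\le ku_a-(m+1)^7
 \]
 form a connected spanning subgraph. Then $w$ is a sum of $k$ integer points of $\Pi$.
 \item Let $y\in\Pi$, and suppose that the arcs with $l_a<y_a<u_a$ form a connected spanning subgraph. Let $F$ be the smallest face containing $y$, and let $z\in\Z^A$ satisfy $y+\varepsilon z\in\Pi$ for some $\varepsilon>0$. Then there is a finite list of integer points $p^i\in\Pi$ with $z-\sum_i(p^i-y)\in\dir F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a spanning tree $T$ in the given subgraph. Detach each arc $a\notin T$ from its head and give it a new head $t_a$. This yields a directed tree $T'$ with arc set $A$ on a set $E$ of $m+1$ vertices. Let $\psi:E\to V$ fix $V$ and send $t_a$ to the old head of $a$.

Assign to $x\in\R^A$ its vector $b$ of net outflows in $T'$. This is a linear bijection onto $\{b:b(E)=0\}$ that preserves integrality in both directions. We have $\partial x(U)=b(\psi^{-1}(U))$, and $x_a=-b_{t_a}$ for $a\notin T$. For $a\in T$ we have $x_a=\pm b(S_a)$, where $S_a$ is the component of $T'-a$ that avoids a fixed root.

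Since $\psi$ is onto, the sets $\psi^{-1}(U)$ with $U\in\mathcal F$ form a crossing family on which $g$ remains crossing submodular. Take their inequalities, the equation $b(E)=0$, the limits on the coordinates $b_{t_a}$, and an integer box containing the image of $\Pi$. By (B2) they define a base polytope. The sets $S_a$ are laminar. Thus the image of $\Pi$ is the polytope of a laminar system whose bounds are exactly the constraints $l_a\le x_a\le u_a$ for $a\in T$.

The first statement is now Theorem~\ref{thm:laminar}. In the second, the image of $F$ is free and the image of $z$ satisfies the hypotheses of Lemma~\ref{lem:covers} for its tight sets. Apply Theorem~\ref{thm:covers} to each resulting cover vector, with the image of $y$ as $b^0$, and use \eqref{eq:dir}.
\end{proof}

\subsection{Dijoins}

\begin{theorem}\label{thm:main}
Let $D=(V,A)$ be a digraph that is not strongly connected, and let $w\in\Z^A_+$. Merge parallel arcs by adding their weights, and let $m$ be the resulting number of arcs of positive weight. There is a $w$-packing of $\tau(w)$ dijoins under either of the following assumptions.
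\begin{enumerate}
 \item The arcs of weight at least $(m+1)^7$ form a connected spanning subgraph.
 \item Every nonempty $U\subsetneq V$ satisfies $w(\delta^+(U))+w(\delta^-(U))\ge|V|^{16}$.
\end{enumerate}
In particular, Woodall's conjecture holds for $D$ if its underlying graph is $|V|^{16}$-edge-connected.
\end{theorem}
\begin{proof}
After merging, there are fewer than $|V|^2$ arcs. Under the second assumption, every cut contains an arc of weight at least $|V|^{14}\ge(m+1)^7$. So the second assumption implies the first.

Under the first assumption $k=\tau(w)$ is positive. Use one variable for each arc of positive weight, but keep the family $\Ucal$ of $D$. Consider the system
\[
 0\le x_a\le w_a+(m+1)^7,\qquad x(\delta^+(U))\ge1\quad(U\in\Ucal).
\]
The last inequalities read $\partial x(V\setminus U)\le-1$, and the complements of the members of $\Ucal$ form a crossing family. The system thus defines a submodular flow polytope $\Pi$, and $w\in k\Pi$. By Theorem~\ref{thm:flows}, $w$ is a sum of $k$ integer points of $\Pi$. Their supports are dijoins, and an arc $a$ lies in at most $w_a$ of them.
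\end{proof}

Large positive weights alone do not suffice. There is a weighted digraph with no $3$-adic optimal fractional packing~\cite[Section~6.7]{ACLS}, and the packing equality fails for all its multiples $3^jw$. When the support is connected, applying Theorem~\ref{thm:main} to $qw$ gives the following.

\begin{corollary}
Let $D$, $w$ and $m$ be as in Theorem~\ref{thm:main}, and assume only that the arcs of positive weight form a connected spanning subgraph. For every integer $q\ge(m+1)^7$, there is a fractional packing of dijoins under the capacities $w$ that has value $\tau(w)$ and whose coefficients are multiples of $1/q$.
\end{corollary}

We turn to the game. The first two assertions below follow the usual argument for packing games~\cite{DIN,LXF}.

\begin{theorem}\label{thm:core}
The dijoin game has a nonempty core if and only if $v(N)=\tau$. The core is then
\begin{equation}\label{eq:core}
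 \Core=\conv\{\chi^{\delta^+(U)\cap N}:U\in\Mcal\}.
\end{equation}
The core is nonempty if the underlying graph of $(V,N)$ is $|V|^{16}$-edge-connected.
\end{theorem}
\begin{proof}
If $\tau=0$, then $v=0$ and $\Core=\{0\}$. Let $\tau\ge1$, and let $Y$ be the set of $x\in\R^N_+$ with $x(J)\ge1$ for all dijoins $J\subseteq N$. Every core point lies in $Y$. Conversely, summing over a maximum packing in $C$ gives $x(C)\ge v(C)$ for $x\in Y$. Hence $\Core=\{x\in Y:x(N)=v(N)\}$. By the Lucchesi--Younger theorem~\cite{LY} and blocking duality~\cite{Sch03},
\[
 Y=\conv\{\chi^{\delta^+(U)\cap N}:U\in\Ucal\}+\R^N_+ .
\]
The minimum of $x(N)$ over $Y$ is $\tau\ge v(N)$, which proves the first two assertions. The third is Theorem~\ref{thm:main} with $w=\chi^N$.
\end{proof}

\section{The nucleolus}\label{sec:nucleolus}

In this section $(V,N)$ is connected and the core is nonempty. No further connectivity is assumed.

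\subsection{Vertex blocks and their potentials}

If $U,W\in\Mcal$ cross, then $U\cap W$ and $U\cup W$ belong to $\Ucal$, and the numbers of players in their dicuts add up to $2\tau$. So $\Mcal$ is a crossing family. Put
\[
 K=\{\gamma\in\R^V:\gamma(V)=0,\ \gamma(U)\ge0\text{ for every }U\in\Mcal\}.
\]
By (B2), applied to the complements of the members of $\Mcal$, the set $K\cap[-1,1]^V$ is a base polytope. Let $\Tcal$ be its family of tight sets at the origin. Computing the tangent cone at the origin from either description gives
\[
 K=\{\gamma\in\R^V:\gamma(V)=0,\ \gamma(U)\le0\text{ for every }U\in\Tcal\}.
\]
We use the blocks of $\Tcal$. The block of $s$ precedes or equals that of $t$ exactly when $\chi^s-\chi^t\in K$, that is, when every member of $\Mcal$ containing $t$ contains $s$.

A \emph{potential} is a vector $\pi\in\R^V$ that is constant on blocks and has a nonnegative \emph{gap} $\pi_Q-\pi_R$ at each cover $Q\prec R$. By Lemma~\ref{lem:covers}, for each integer $\gamma\in K$ there is a list of covers whose gaps add up to $\pi^\top\gamma$ for every potential $\pi$.

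\begin{lemma}\label{lem:potential}
A vector $x\in\R^N$ lies in the core if and only if $x(N)=\tau$ and there is a potential $\pi$ with $x_a=\pi_s-\pi_t$ for every arc $a=(s,t)\in N$.
\end{lemma}
\begin{proof}
For $U\in\Mcal$, the vector $\chi^U$ is a potential, and its differences along the arcs of $N$ give $\chi^{\delta^+(U)\cap N}$. Necessity follows from \eqref{eq:core}. Conversely, a potential $\pi$ is nonnegative on the integer vectors of $K$, and hence on $K$. By Farkas' lemma, it differs by a constant from $\sum_{U\in\Mcal}\mu_U\chi^U$ for some $\mu\ge0$. The equation $x(N)=\tau$ gives $\sum_U\mu_U=1$, so \eqref{eq:core} applies.
\end{proof}

Since $(V,N)$ is connected, $x$ determines $\pi$ up to a constant. Each gap is therefore a linear function of $x\in\Core$.

\subsection{Gaps and coalition excesses}

The next lemma plays the role of~\cite[Lemma~5.2]{LXF}, with Theorem~\ref{thm:flows} in place of the connector packing theorem.

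\begin{lemma}\label{lem:gaps}
As functions on the core, each excess is a sum of gaps, and each gap is a sum of excesses and a nonnegative constant. Terms may be repeated.
\end{lemma}
\begin{proof}
Let $J_0$ be one of $\tau$ disjoint dijoins in $N$. It meets $\delta^+(U)$ exactly once for each $U\in\Mcal$. For a coalition $C$, put $z=\chi^C-v(C)\chi^{J_0}$, and let $\gamma$ be the vector of net outflows of $z$. Then $\gamma(U)=|C\cap\delta^+(U)|-v(C)\ge0$ for $U\in\Mcal$, so $\gamma\in K$. Thus $e(C,x)=x^\top z=\pi^\top\gamma$ is a sum of gaps.

Now let $Q\prec R$ be a cover, with $s\in Q$ and $t\in R$. Let $z\in\{0,\pm1\}^N$ be the signed incidence vector of a path from $s$ to $t$ in the underlying graph of $(V,N)$. The gap equals $x^\top z$, and $z(\delta^+(U)\cap N)\ge0$ for $U\in\Mcal$. Consider
\[
 \Pi=\{p\in\R^N:0\le p\le2,\ p(\delta^+(U)\cap N)\ge1\text{ for every }U\in\Ucal\}
\]
and its point $y=\one/\tau$. The constraints tight at $y$ are exactly those indexed by $\Mcal$. The second part of Theorem~\ref{thm:flows} therefore applies to $y$ and $z$. It gives integer points $p^i\in\Pi$ such that $z-\sum_i(p^i-y)$ sums to zero on $\delta^+(U)\cap N$ for each $U\in\Mcal$. By \eqref{eq:core},
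\[
 x^\top z=\sum_i(x^\top p^i-1)\qquad(x\in\Core).
\]
Write $p^i=\chi^{J_i}+c^i$, where $J_i$ is a minimal dijoin and $c^i\in\Z^N_+$. As $v(J_i)=1$,
\[
 x^\top p^i-1=e(J_i,x)+\sum_{a\in N}c^i_a\bigl(e(\{a\},x)+v(\{a\})\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:nucleolus}
If $(V,N)$ is connected and the dijoin game has a nonempty core, then its nucleolus can be computed in polynomial time.
\end{theorem}
\begin{proof}
Give the arcs of $N$ capacity one, and add a reverse arc of infinite capacity for every arc of $A$. A minimum cut from $t$ to $s$ gives the least value of $|\delta^+(U)\cap N|$ over the sets $U\in\Ucal$ that contain $t$ and avoid $s$. These values determine $\tau$, the blocks and the covers. Lemma~\ref{lem:potential} then describes $X_1=\Core$ by polynomially many constraints.

Consider a stage of \eqref{eq:mps}. All gaps and excesses are nonnegative on $X_{r-1}$, and a sum that varies on $X_{r-1}$ has a term that varies there. By Lemma~\ref{lem:gaps}, every varying excess is bounded below by a varying gap, and every varying gap is bounded below by a varying excess. Hence \eqref{eq:mps} is equivalent to
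\begin{equation}\label{eq:small-lp}
 \max\{\varepsilon: x\in X_{r-1},\ \pi_Q-\pi_R\ge\varepsilon
 \text{ for every cover whose gap varies on }X_{r-1}\}.
\end{equation}
There are fewer than $|V|^2$ covers, and two linear programs decide whether a gap varies. Some varying gap equals the optimum $\varepsilon_r$ throughout $X_r$, since otherwise an average of optimal solutions would do better. So the dimension drops at each stage, and there are at most $|V|$ stages.

It remains to bound the size of the numbers. Collect the constraints of Lemma~\ref{lem:potential} and of stages $2,\ldots,r$, treating $\varepsilon_2,\ldots,\varepsilon_r$ as variables. The true optima are the lexicographic maximum of these variables over the resulting polyhedron, so they are their constant values on one of its faces. The polyhedron has polynomially many variables and integer coefficients bounded by $|N|$ in absolute value. Thus the optima have polynomial encoding length.
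\end{proof}

If Woodall's conjecture is true, Theorem~\ref{thm:nucleolus} covers every connected digraph with a dicut in which all arcs are players. Unlike in the $S$-$T$ transversal game~\cite{LXF}, the set $X_2$ need not be a single point.

\begin{example}
Let $D$ consist of two internally disjoint directed paths of lengths two and three, with the same first vertex and the same last vertex, and let $N=A$. Each dicut takes one arc from each path, so $\tau=2$ and the two paths form a maximum packing. The blocks are the vertices and the covers are the arcs. In the core each path receives one unit. The first program \eqref{eq:small-lp} has value $1/3$ and fixes only the payoffs on the longer path. The next has value $1/2$. The nucleolus pays $1/3$ to each arc of the longer path and $1/2$ to each arc of the shorter one.
\end{example}

\end{document}
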